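# A short proof of the upper order-Lipschitz stability of efficient points under a linear containment rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bednarczuk proved that the efficient points of a parametric set are locally upper order-Lipschitz when the set is locally upper and lower order-Lipschitz, its order containment rate is at least linear, and a weak compactness condition holds. We derive this theorem from one chain of three inequalities, without the compactness condition. The same argument removes compactness from her order-calmness theorem for normal cones and convex unperturbed sets.

**Keywords:** vector optimization, efficient points, order-Lipschitz multifunctions, containment rate.

## 1. Introduction

In scalar optimization, a growth condition turns a bound on the perturbation of a problem into a bound on the displacement of its solutions, see Bonnans and Shapiro (2000). In vector optimization this role can be played by the rate of containment, introduced in Bednarczuk (2002a) and developed in Bednarczuk (2002b). For later Hölder estimates see Hu and Xue (2016). Bednarczuk (2003), inspired by Papageorgiou (1983), measured perturbations by order intervals, which allows the ordering cone to have empty interior. Her main result, Theorem 4.1 of that paper, is the following. The terms are defined in Sections 2 and 3.

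> Let $\Gamma$ be locally upper and lower order-Lipschitz at $u_0$ with constant $\ell$, and let $\delta^\ell_{\Gamma(u_0)}(\varepsilon)\ge c\varepsilon$ with $c>0$. Suppose also that
>
> **(W)** $\mathrm{Eff}(\Gamma(u_0))\cap(y-\mathcal K)$ is weakly compact whenever $y\in \mathrm{Eff}(\Gamma(u_0))+\mathcal K$.
>
> Then $u\mapsto\mathrm{Eff}(\Gamma(u))$ is locally upper order-Lipschitz at $u_0$.

The original proof splits $\Gamma(u)$ into a part near $\mathrm{Eff}(\Gamma(u_0))$ and a remote part, and constructs a point dominating each remote point. For this it represents the perturbations by elements of the cone (her Proposition 2.1). It also shows, by means of (W) and a weakly convergent subnet, that the supremum in the definition of the rate is attained (her Proposition 3.3).

We start instead from an efficient point of $\Gamma(u)$ and bound that supremum from above. An upper bound needs no maximizer, so the subnet argument and (W) disappear. The splitting and the representations are not needed either. The whole argument is Proposition 3.1 below, which uses only the definitions. It also lowers the resulting constant from $(1+4/c)\ell$ to $(1+\kappa)\ell$ for any $\kappa>2/c$. For $0<c\le1$, no factor below $1+2/c$ is valid in general.

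The four points that we compare are those of Bednarczuk's proof, and the idea of comparing them is hers. Our estimate is a vector form of the familiar remark that a minimizer of a function perturbed uniformly by $t$ is a $2t$-minimizer of the original function. The function $\nu^\ell_A$ that we bound is a scalarization of the type studied by Gerth and Weidner (1990); for merit functions and their error bounds see Liu, Ng and Yang (2009). We know of no other proof of the theorem quoted above, although we have not been able to consult the monograph Bednarczuk (2007).

In what follows, $U$ and $Y$ are real normed spaces and $\mathcal K\subset Y$ is a closed convex pointed cone. We write $x\le y$ for $y-x\in\mathcal K$. The cone is *normal* if there is $\gamma>0$ such that $0\le x\le y$ implies $\gamma\|x\|\le\|y\|$. Normality is assumed only in Theorem 4.2.

## 2. Order-Lipschitzian multifunctions

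Fix $\ell\in\mathcal K\setminus\{0\}$ and put
$$I=\{x\in Y\mid -\ell\le x\le\ell\}.$$
For $t>0$, the set $tI$ is the order interval $[-t\ell,t\ell]$. Hence $I=-I$, and $sI\subset sI+tI\subset(s+t)I$ for $s,t\ge0$.

**Definition 2.1** (Bednarczuk, 2003) A multifunction $\Gamma:U\rightrightarrows Y$ is, with constant $\ell$ and radius $r>0$,

(i) *locally upper order-Lipschitz* at $u_0$ if
$$\Gamma(u)\subset\Gamma(u_0)+\|u-u_0\|I\quad\text{for }\|u-u_0\|\le r;\tag{1}$$

(ii) *locally lower order-Lipschitz* at $u_0$ if
$$\Gamma(u_0)\subset\Gamma(u)+\|u-u_0\|I\quad\text{for }\|u-u_0\|\le r;\tag{2}$$

(iii) *order-calm* at $(u_0,y_0)$, where $y_0\in\Gamma(u_0)$, if for some neighbourhood $V$ of $y_0$
$$\Gamma(u)\cap V\subset\Gamma(u_0)+\|u-u_0\|I\quad\text{for }\|u-u_0\|\le r.\tag{3}$$

Excluding $\ell=0$ loses nothing. The rate below is defined only for $\ell\ne0$, and for $\ell=0$ the inclusions (1) and (2) make $\Gamma$ constant near $u_0$.

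## 3. The order containment rate

For $A\subset Y$, the set $\mathrm{Eff}(A)$ of *efficient* points consists of those $y\in A$ for which $z\in A$ and $z\le y$ imply $z=y$.

**Definition 3.1** (Bednarczuk, 2003) For $a\in A$ and $\varepsilon>0$ let
$$\nu_A^\ell(a)=\sup\{s\ge0\mid \eta+s\ell\le a\ \text{ for some }\eta\in\mathrm{Eff}(A)\},$$
$$\delta_A^\ell(\varepsilon)=\inf\{\nu_A^\ell(a)\mid a\in A\setminus(\mathrm{Eff}(A)+\varepsilon I)\},$$
with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The function $\delta_A^\ell$ is the *rate of $\ell$-order containment* of $A$.

The original definition of $\nu^\ell_A(a)$ takes the supremum first over $s$ and then over $\eta\in\mathrm{Eff}(A)\cap(a-\mathcal K)$, which gives the same value. The convention $\sup\emptyset=0$ would serve equally well below.

**Proposition 3.1** *Let $A,B\subset Y$ and $t,\varepsilon>0$. If $\mathrm{Eff}(A)\subset B+tI$ and $\delta_A^\ell(\varepsilon)>2t$, then*
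$$\mathrm{Eff}(B)\cap(A+tI)\subset\mathrm{Eff}(A)+(t+\varepsilon)I.$$

*Proof.* Let $y\in\mathrm{Eff}(B)$ and $a\in A$ satisfy $y-a\in tI$. Consider any $\eta\in\mathrm{Eff}(A)$ and $s\ge0$ with $\eta+s\ell\le a$, and choose $z\in B$ with $\eta-z\in tI$. Then
$$z\ \le\ \eta+t\ell\ \le\ a+(t-s)\ell\ \le\ y+(2t-s)\ell.\tag{4}$$
This forces $s\le2t$. Otherwise, since $\ell\in\mathcal K\setminus\{0\}$ and $\mathcal K$ is pointed, we would have $z\le y$ and $z\ne y$, contrary to the efficiency of $y$.

Therefore $\nu_A^\ell(a)\le2t<\delta_A^\ell(\varepsilon)$. By the definition of $\delta^\ell_A$, this gives $a\in\mathrm{Eff}(A)+\varepsilon I$. Hence $y\in a+tI\subset\mathrm{Eff}(A)+(t+\varepsilon)I$. ∎

## 4. Order-Lipschitz stability of efficient points

Write $\mathcal M(u)=\mathrm{Eff}(\Gamma(u))$. The following theorem contains the one quoted in the introduction.

**Theorem 4.1** *Assume that*

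*(i) $\Gamma$ is locally upper and lower order-Lipschitz at $u_0$ with constant $\ell$ and radius $r$;*

*(ii) for some $c,\varepsilon_0>0$ we have $\delta^\ell_{\Gamma(u_0)}(\varepsilon)\ge c\varepsilon$ whenever $0<\varepsilon\le\varepsilon_0$.*

*Then $\mathcal M$ is locally upper order-Lipschitz at $u_0$. More precisely, for every $\kappa>2/c$,*
$$\mathcal M(u)\subset\mathcal M(u_0)+(1+\kappa)\|u-u_0\|I\quad\text{for }\|u-u_0\|\le\min\{r,\varepsilon_0/\kappa\}.\tag{5}$$

*Proof.* The case $u=u_0$ is trivial. Otherwise, put $A=\Gamma(u_0)$, $B=\Gamma(u)$, $t=\|u-u_0\|$ and $\varepsilon=\kappa t$. By (i), $B\subset A+tI$ and $A\subset B+tI$. By (ii), $\delta^\ell_A(\varepsilon)\ge c\kappa t>2t$. Proposition 3.1 gives (5). ∎

**Remark 1** Suppose that (ii) is weakened to $\delta^\ell_{\Gamma(u_0)}(\varepsilon)\ge c\varepsilon^q$ for small $\varepsilon$, where $q\ge1$. Taking $\varepsilon=(3t/c)^{1/q}$ in the same proof gives
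$$\mathcal M(u)\subset\mathcal M(u_0)+\big(t+(3t/c)^{1/q}\big)I$$
for small $t=\|u-u_0\|$. An order-Hölder estimate of this kind is anticipated in the conclusions of Bednarczuk (2003).

In the next two examples $U=\mathbb R$, $u_0=0$, $Y=\mathbb R^2$, $\mathcal K=\mathbb R^2_+$ and $\ell=(1,1)$, so that $I=[-1,1]^2$. The first shows that (W) does not follow from our assumptions. The second concerns the constant.

**Example 4.1** Let $E=\{(x,-x)\mid |x|<1\}$, $A=E+\mathbb R_+\ell$ and $\Gamma(u)=A+u\ell$. Then (i) holds and $\mathrm{Eff}(A)=E$. If $a=\eta+s\ell$, with $\eta\in E$ and $s\ge0$, lies outside $E+\varepsilon I$, then $\nu^\ell_A(a)\ge s>\varepsilon$. So (ii) holds with $c=1$. Condition (W) fails, because $\ell\in E+\mathcal K$ and $E\cap(\ell-\mathcal K)=E$ is not compact.

**Example 4.2** Let $0<c\le1$ and $A=\{s(c,1)\mid s\ge0\}$. Then $\mathrm{Eff}(A)=\{0\}$ and $\nu^\ell_A(s(c,1))=cs$, so $\delta^\ell_A(\varepsilon)=c\varepsilon$. For $t=|u|\in(0,1)$ put
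$$y_t=\frac{2t(1-t)}{c}\,(c,1)+(-t,t),\qquad\Gamma(u)=(A+t\ell)\cup\{y_t\},$$
and let $\Gamma(u)=A$ for all other $u$. Both (i) and (ii) hold.

The first coordinate of $y_t$ is $t-2t^2$, while all other points of $\Gamma(u)$ have first coordinate at least $t$. Hence $y_t\in\mathcal M(u)$. The second coordinate of $y_t$ is $t\,(1+2(1-t)/c)$. Letting $t\to0$, we see that $1+\kappa$ in (5) cannot be replaced by any number smaller than $1+2/c$.

Proposition 3.1 also yields Theorem 4.2 of Bednarczuk (2003) without its weak compactness assumption.

**Theorem 4.2** *Let $\mathcal K$ be normal and $\Gamma(u_0)$ convex. Let $V_1,V_2$ be neighbourhoods of a point $y_0\in\mathrm{Eff}(\Gamma(u_0)\cap V_1)$, and put $V=V_1\cap V_2$. Assume that*

*(i) $\Gamma$ is order-calm at $(u_0,y_0)$ with neighbourhood $V_2$, and locally lower order-Lipschitz at $u_0$, both with constant $\ell$ and radius $r$;*

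*(ii) for some $c,\varepsilon_0>0$ we have $\delta^\ell_{\Gamma(u_0)\cap V}(\varepsilon)\ge c\varepsilon$ whenever $0<\varepsilon\le\varepsilon_0$.*

*Then, for every $\kappa>2/c$, the multifunction $\mathcal M$ is order-calm at $(u_0,y_0)$ with constant $(1+\kappa)\ell$.*

*Proof.* Put $A=\Gamma(u_0)\cap V$. We first observe that
$$\mathrm{Eff}(A)\cap\operatorname{int}V\subset\mathcal M(u_0).\tag{6}$$
Indeed, let $\eta\in A\cap\operatorname{int}V$, and suppose that $w\in\Gamma(u_0)$ satisfies $w\le\eta$ and $w\ne\eta$. By convexity, for small $\lambda>0$ the point $\eta+\lambda(w-\eta)$ belongs to $A$. It lies below $\eta$ and differs from it, so $\eta\notin\mathrm{Eff}(A)$. This proves (6). In particular, $y_0\in\mathcal M(u_0)$.

The set $I$ is norm bounded, because $x\in I$ gives $0\le x+\ell\le2\ell$ and $\mathcal K$ is normal. So there are a neighbourhood $W$ of $y_0$ and a number $0<\rho\le\min\{r,\varepsilon_0/\kappa\}$ such that
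$$W+(1+\kappa)\rho I\subset\operatorname{int}V.\tag{7}$$

Let $0<t=\|u-u_0\|\le\rho$ and $y\in\mathcal M(u)\cap W$. Since $W\subset V_2$, order-calmness gives $a\in\Gamma(u_0)$ with $y-a\in tI$. By (7), $a\in A$. By (2), $\mathrm{Eff}(A)\subset\Gamma(u)+tI$, and by (ii), $\delta^\ell_A(\kappa t)>2t$. Proposition 3.1, with $B=\Gamma(u)$ and $\varepsilon=\kappa t$, gives $\eta\in\mathrm{Eff}(A)$ with $y-\eta\in(1+\kappa)tI$. By (7), $\eta\in\operatorname{int}V$, and then $\eta\in\mathcal M(u_0)$ by (6). Thus
$$\mathcal M(u)\cap W\subset\mathcal M(u_0)+(1+\kappa)\|u-u_0\|I.$$
For $u=u_0$ this inclusion is trivial. ∎

## 5. Conclusions

Under two-sided order-Lipschitz perturbations and a containment rate that is at least linear near zero, the upper order-Lipschitz stability of efficient points follows from the single estimate (4). Neither the topology of $Y$ nor the closedness of $\mathcal K$ enters the proof of Theorem 4.1, which therefore holds for any pointed convex cone in a real vector space. The topology is needed only to localize the estimate in Theorem 4.2.
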